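# Undoing the doubling in the Dickson transformation: size and conditioning bounds for rational formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dickson transformation of Gemignani and Noferini turns a complex $n\times n$ T-palindromic polynomial of degree $2k$ into a pencil in $y=\lambda+\lambda^{-1}$ of order $2n(k+1)$, in which every wanted eigenvalue is doubled. We determine the cost of removing this doubling, for $n\ge2$, by a formula that is rational in the coefficients. Spurious eigenvalues are allowed.

If such a formula is defined at a polynomial with a multiple semisimple eigenvalue $\lambda\ne0,\pm1$, then in the worst case nearby it at least squares the condition number. If the pencil is defined and regular at a test polynomial with $n$-fold semisimple eigenvalues, and keeps bounded condition numbers bounded nearby, then its order is at least $k(n(n-1)/2+2)$. An explicit construction attains both the exponent two and order $O(n^2k)$. For $n\ge4$, the least order under the same conditions, with or without doubling, is exactly $2nk$.

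## 1. Introduction

Structured eigenvalue problems often have paired eigenvalues, and one would like to compute each pair only once. An important example is given by T-palindromic matrix polynomials [14]. In even degree $2k$ they can be written in Laurent form as

$$P(\lambda)=\sum_{j=-k}^kA_j\lambda^j,\qquad A_{-j}=A_j^T\in\mathbb C^{n\times n}.\tag{1}$$

Since $P(1/\lambda)=P(\lambda)^T$, we have $\det P(\lambda)=p(\lambda+\lambda^{-1})$ for a polynomial $p$ of degree at most $nk$. Each root of $p$ represents a reciprocal pair of eigenvalues.

Gemignani and Noferini [8] approximate these roots by the Ehrlich–Aberth method. When all the $A_j$ are symmetric, $P$ is itself a polynomial in $y=\lambda+\lambda^{-1}$, and a pencil of order $nk$ suffices. In general they construct a $2n\times2n$ polynomial $M(y)$ with $\det M=p^2$, whose linearization has order $2n(k+1)$. Thus the number of unknowns is halved, but the order of the pencil is not.

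A similar doubling occurs in Lin's $S+S^{-1}$ transformation [13], and it can be removed afterwards by data-dependent unitary reductions [11, 16]. Kressner and Mataigne [12] have recently halved real skew-symmetric problems by means of a polar decomposition. Bini and Noferini [1] avoid forming $M$ by evaluating the Newton correction of $p$ directly from $P$.

These methods leave open whether a better *formula* than $M$ exists. The known dimension bounds for linearizations [2] concern one polynomial at a time, and the conditioning analyses in [10, 15] concern particular constructions. We know of no earlier bound on size or conditioning that covers all rational formulas for the present problem.

In this paper we consider any matrix polynomial $L_P(y)$ whose coefficients are rational functions of those of $P$. We require that, for generic $P$, the roots of $p$ be semisimple eigenvalues of $L_P$ of some multiplicity $r$. No restriction is placed on its other eigenvalues. The polynomial $M$ has $r=2$, and removing the doubling means achieving $r=1$.

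Suppose that $r$ is odd. Suppose also that the formula is defined at a polynomial $P_0$ with a semisimple eigenvalue $\lambda_0\ne0,\pm1$ of multiplicity $\ell\ge2$. We prove the following.

1. Along a suitable sequence of simple eigenvalues of polynomials tending to $P_0$, the condition number for $L_P$ tends to infinity and is at least a constant times the square of that for $P$.
2. If bounded condition numbers stay bounded near $(P_0,\lambda_0)$, then $L_{P_0}(\lambda_0+\lambda_0^{-1})$ has nullity at least $\ell(\ell-1)/2+2r$.

Conversely, the derivative of the second compound of $M(y)$ has $r=1$ and at most squares the condition number, up to a factor depending only on $\lambda$. It has a linearization of order $(2k+1)n(2n-1)$. Within the class of formulas made precise in Section 2, simple eigenvalues therefore cost order $\Theta(n^2k)$, whereas double eigenvalues are available at order $2nk$. For $n\ge4$, the order of the pencil in [8] can be reduced by $2n$ and no further.

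The proof starts from the fact that $L_P$ cannot distinguish $\lambda$ from $1/\lambda$, although this exchange swaps the left and right eigenvectors of $P$. This forces a Chern class to vanish. Characteristic classes were applied to eigenvalue crossings in [5], and factorizations of Chern polynomials to spaces of matrices in [17]. We also expand a Schur complement at a matrix of maximal rank. That device goes back to Flanders [4], and related expansions for linear maps on rank-one matrices appear in [3].

Section 2 contains the definitions. Section 3 proves a dimension bound in linear algebra, which is applied to palindromic polynomials in Section 4. The matching constructions are given in Section 5, and Section 6 lists the remaining questions.

## 2. Theoretical preliminaries on transforms and condition numbers

Throughout, $n\ge2$, $k\ge1$, and $\mathcal P$ is the complex vector space of all polynomials (1). We put $\Omega=\mathbb C\setminus\{0,\pm1\}$ and $y(\lambda)=\lambda+\lambda^{-1}$, and write $p_P$ for the polynomial with $p_P(y(\lambda))=\det P(\lambda)$. All norms are Euclidean or spectral.

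Let $F$ be an analytic square matrix function which is *regular*, that is, $\det F\not\equiv0$. Let $\mu$ be a semisimple eigenvalue of multiplicity $r$. The right and left null spaces of $F(\mu)$ have bases, forming the columns of $X$ and the rows of $\Xi$, with $\Xi F'(\mu)X=I_r$. The function $F^{-1}$ has a simple pole at $\mu$ with residue $R=X\Xi$. Hence

$$F(\mu)R=0,\quad RF(\mu)=0,\quad RF'(\mu)R=R,\quad \operatorname{tr}(RF'(\mu))=r.\tag{2}$$

We set $\kappa(F,\mu)=\|R\|$. For a simple eigenvalue with right eigenvector $x$ and left (row) eigenvector $\xi$, this reads

$$\kappa(F,\mu)=\frac{\|x\|\,\|\xi\|}{|\xi F'(\mu)x|}.\tag{3}$$

This is the usual absolute condition number [18] without its scalar weight. For perturbations measured against the norm of the whole polynomial, that weight is locally bounded above and below, and it affects only the constants in what follows.

We shall use one standard fact [9]. An $m\times m$ polynomial $F$ of degree at most $d$ has a companion pencil of order $md$ equal to $U(F\oplus I)V$. Here $U$ and $V$ have determinant $\pm1$ and are polynomial in the variable and in the coefficients of $F$. Passing to this pencil therefore changes $\kappa$ only by locally bounded factors.

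**Transforms.** A *transform of multiplicity $r\ge1$* is a square matrix polynomial $L_P(y)$, with coefficients rational in $P\in\mathcal P$, that has the following property. For all $P$ in a nonempty Zariski open set $\mathcal G$, the polynomial $L_P$ is defined and regular, and every root of $p_P$ is a semisimple eigenvalue of $L_P$ of multiplicity $r$. Here *defined at $P$* means that no denominator vanishes at $P$.

We always shrink $\mathcal G$ so that $p_P$ has $nk$ distinct roots different from $\pm2$. Diagonal polynomials show that this is possible. A *generic pair* $(P,\lambda)$ consists of $P\in\mathcal G$ and one of its $2nk$ eigenvalues, all of which are simple and lie in $\Omega$.

**Tameness.** Let $\lambda_0\in\Omega$. A transform is *tame at $(P_0,\lambda_0)$* if it is defined at $P_0$ and, for every sequence of generic pairs $(P_j,\lambda_j)\to(P_0,\lambda_0)$,

$$\sup_j\kappa(P_j,\lambda_j)<\infty\quad\Longrightarrow\quad\sup_j\kappa(L_{P_j},y(\lambda_j))<\infty.$$

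This is a weak requirement. It follows from a local bound on $\kappa(L_P,y(\lambda))$ by any increasing function of $\kappa(P,\lambda)$.

**Test polynomials.** A *test polynomial* is $P_0(\lambda)=f(y(\lambda))A$, where $A$ is symmetric and nonsingular and $f$ is a scalar polynomial of degree $k$ with distinct roots different from $\pm2$. All its eigenvalues are semisimple of multiplicity $n$. An *admissible pencil* is a transform of degree one for which there is at least one test polynomial $P_0$ such that $L_{P_0}$ is defined and regular, and $L$ is tame at $(P_0,\lambda_0)$ for every eigenvalue $\lambda_0$ of $P_0$.

**Remark 1.** Some requirement like tameness is needed for a size bound, because $p_P(y)$ itself is a $1\times1$ transform of multiplicity one. Its defect is visible for $P=\operatorname{diag}(y-\varepsilon,y+\varepsilon)$. As $\varepsilon\to0$, the condition numbers for $P$ stay bounded, while $\kappa(p_P,\varepsilon)=1/(2|\varepsilon|)$.

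## 3. A dimension bound for tangent models

This section isolates the first-order structure of a tame transform at a multiple eigenvalue.

Let $\mathcal E_\ell$ be the variety of $\ell\times\ell$ idempotents of rank one. We write its elements as $E=ab$, with $a$ a column, $b$ a row and $ba=1$. Bordering with zeros embeds $\mathcal E_{\ell-1}$ in $\mathcal E_\ell$.

The column spaces of the matrices $E$ form a line bundle $\mathcal T$, and their row spaces form its dual $\mathcal T^*$. The Hermitian elements of $\mathcal E_\ell$ form a copy of $\mathbb{CP}^{\ell-1}$. Its integral cohomology ring is $\mathbb Z[h]/(h^\ell)$, where $h=c_1(\mathcal T^*)$.

A *tangent model of order $\ell$ and rank $r$* consists of finite-dimensional complex spaces $W,W'$, a linear map $\Lambda:\mathbb C^{\ell\times\ell}\to\operatorname{Hom}(W,W')$, and a continuous map $S:\mathcal E_\ell\to\operatorname{Hom}(W',W)$ with values of rank $r$, such that:

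- **(M1)** $\Lambda(Y)S(E)=0$ and $S(E)\Lambda(Y)=0$ whenever $YE=EY=0$;
- **(M2)** $S(E)\Lambda(E)S(E)=S(E)$;
- **(M3)** the vector bundle $\mathcal V$ with fibres $\operatorname{im}S(E)$ has $c_1(\mathcal V)=0$.

Restricting a model to a leading principal block gives a model of smaller order. We begin with order two.

**Lemma 1.** *In a tangent model of order $2$ and odd rank $r$, the map $\Pi(E)=S(E)\Lambda(I)$ is not the restriction of a linear map on $\mathbb C^{2\times2}$. Moreover, $\dim W\ge2r+1$.*

*Proof.* Put $E'=I-E\in\mathcal E_2$. By (M1), $\Pi(E)=S(E)\Lambda(E)$ and $\Pi(E)\Pi(E')=\Pi(E')\Pi(E)=0$. By (M2), $\Pi(E)$ is a projector onto $\operatorname{im}S(E)$. In particular $\dim W\ge2r$.

Suppose that $\Pi$ extends linearly. Then $\Pi(I)=\Pi(E)+\Pi(E')$ projects onto a space $W_1$ of dimension $2r$ which contains every $\operatorname{im}S(E)$. In terms of the Pauli matrices $\sigma_1,\sigma_2,\sigma_3$,

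$$\mathcal E_2=\{\tfrac12(I+t\cdot\sigma):\ t\in\mathbb C^3,\ t\cdot t=1\},\tag{4}$$

where the dot product is bilinear. For $t\cdot t=1$, the operator $\Pi(t\cdot\sigma)=\Pi(E)-\Pi(E')$ squares to the identity on $W_1$. Hence the restrictions of the $\Pi(\sigma_j)$ to $W_1$ are three anticommuting involutions.

The complex Clifford algebra on three generators is $\mathbb C^{2\times2}\oplus\mathbb C^{2\times2}$. Its two irreducible representations send the generators to $(\sigma_j)$ and to $(-\sigma_j)$. Thus $W_1$ is a direct sum of $r$ fixed planes, on each of which $\Pi(E)$ acts either as $E$ or as $I-E$. On $\mathbb{CP}^1$ these planes contribute $-h$ and $h$, respectively, to $c_1(\mathcal V)$. Since $r$ is odd, this contradicts (M3).

Now suppose that $\dim W=2r$. Then $(S(E)+S(E'))\Lambda(I)=\Pi(E)+\Pi(E')=I_W$, so $\Lambda(I)$ is injective. By (M1),

$$\Lambda(I)\Pi(E)=\Lambda(E)\Pi(E)=\Lambda(E)(I_W-\Pi(E'))=\Lambda(E).$$

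Applying a fixed left inverse of $\Lambda(I)$ shows that $\Pi$ extends linearly, which we have excluded. $\square$

Each increase of the order forces further dimensions.

**Lemma 2.** *A tangent model of order $\ell\ge2$ and odd rank $r$ satisfies*

$$\dim W\ge\frac{\ell(\ell-1)}2+2r.$$

*Proof.* We use induction on $\ell$, starting from Lemma 1. Let $\ell\ge3$, and let $\rho$ be the largest rank of $\Lambda(Y)$ over all $Y$ of rank at most one. These $Y$ form an irreducible variety, so the maximum is attained at a matrix of nonzero trace, and hence at an idempotent. After a change of basis in $\mathbb C^\ell$, we may assume that it is attained at $Y_0=ee^T$, where $e$ is the last coordinate vector.

For $E\in\mathcal E_{\ell-1}$, condition (M1) gives

$$\Lambda(Y_0)S(E)=0,\qquad S(E)\Lambda(Y_0)=0.\tag{5}$$

Replacing $W$ by $\ker\Lambda(Y_0)$ therefore gives a model of order $\ell-1$. This subspace has codimension $\rho$, so it suffices to prove that $\rho\ge\ell-1$.

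*Step 1: second-order identities.* Choose bases of $W$ and $W'$ in which $\Lambda(Y_0)=\left(\begin{smallmatrix}I_\rho&0\\0&0\end{smallmatrix}\right)$, and let $G:W'\to W$ have the same block form. If $\Delta$ is small and $\Lambda(Y_0)+\Delta$ has rank at most $\rho$, its Schur complement vanishes:

$$\Delta_{22}=\Delta_{21}(I+\Delta_{11})^{-1}\Delta_{12}.$$

By (5), for arbitrary $E,\tilde E\in\mathcal E_{\ell-1}$ this yields

$$S(\tilde E)\Delta S(E)=S(\tilde E)\Delta G\Delta S(E)+O(\|\Delta\|^3).$$

From now on, $z$ is a column and $\eta$ is a row, both with last entry zero. Put $\alpha(z)=\Lambda(ze^T)$ and $\beta(\eta)=\Lambda(e\eta)$. Since $(e+sz)(e^T+t\eta)$ has rank one, we may take

$$\Delta=s\alpha(z)+t\beta(\eta)+st\Lambda(z\eta).$$

Comparing the coefficients of $s^2$, $t^2$ and $st$ gives

$$S(\tilde E)\alpha(z)G\alpha(z)S(E)=0,\qquad S(\tilde E)\beta(\eta)G\beta(\eta)S(E)=0,\tag{6}$$

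$$S(\tilde E)\Lambda(z\eta)S(E)=S(\tilde E)\big[\alpha(z)G\beta(\eta)+\beta(\eta)G\alpha(z)\big]S(E).\tag{7}$$

*Step 2: two subspaces of $\operatorname{im}G$.* Write $E=ab$ and $\tilde E=\tilde a\tilde b$. If $bz=0$, then (M1) applies to $Y=ze^T$ and $E$. Using this for $z-(bz)a$, and likewise for $\tilde E$, we find

$$\alpha(z)S(E)=(bz)\,\alpha(a)S(E),\qquad S(\tilde E)\alpha(\tilde z)=(\tilde b\tilde z)\,S(\tilde E)\alpha(\tilde a).$$

Choose $z$ in (6) with $(bz)(\tilde bz)\ne0$. It follows that $S(\tilde E)\alpha(\tilde a)G\alpha(a)S(E)=0$. Consequently

$$S(\tilde E)\alpha(\tilde z)G\alpha(z)S(E)=0\qquad\text{for all }z,\tilde z.$$

The same argument applies to $\beta$, since (M1) applies to $Y=e\eta$ when $\eta a=0$.

Let $\mathcal A$ be the sum of the images of all the maps $G\alpha(z)S(E)$, and let $\mathcal B$ be the sum of the images of all the maps $G\beta(\eta)S(E)$, with $E\in\mathcal E_{\ell-1}$. We have shown that

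$$S(E)\alpha(z)\mathcal A=0,\qquad S(E)\beta(\eta)\mathcal B=0\tag{8}$$

for all $z,\eta$ and all $E\in\mathcal E_{\ell-1}$. Put $\mathcal C=\mathcal A\cap\mathcal B$, $f=\dim\mathcal A/\mathcal C$ and $g=\dim\mathcal B/\mathcal C$. Both $\mathcal A$ and $\mathcal B$ lie in $\operatorname{im}G$, so $f+g\le\rho$.

*Step 3: an embedding of $\mathcal V$.* For $v\in\operatorname{im}S(E)$, conditions (M2) and (7) give

$$v=S(E)\alpha(a)G\beta(b)v+S(E)\beta(b)G\alpha(a)v.$$

If both $G\alpha(a)v$ and $G\beta(b)v$ lie in $\mathcal C$, then (8) shows that $v=0$. These two vectors depend linearly on $a$ in the column space of $E$ and on $b$ in its row space, respectively. We thus obtain an injective bundle map over $\mathcal E_{\ell-1}$,

$$\mathcal V\longrightarrow\operatorname{Hom}(\mathcal T,\mathcal A/\mathcal C)\oplus\operatorname{Hom}(\mathcal T^*,\mathcal B/\mathcal C)\cong(\mathcal T^*)^{\oplus f}\oplus\mathcal T^{\oplus g}.$$

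Let $\mathcal Q$ be the quotient bundle, of rank $f+g-r$. On $\mathbb{CP}^{\ell-2}$ the Whitney formula gives

$$c(\mathcal V)c(\mathcal Q)=(1+h)^f(1-h)^g\pmod{h^{\ell-1}}.$$

Suppose that $f+g\le\ell-2$. The factors on the left have degrees at most $r$ and $f+g-r$, so the identity holds in $\mathbb Z[h]$ and both degree bounds are attained. By unique factorization, $c(\mathcal V)=(1+h)^i(1-h)^{r-i}$ for some $i$. Then $c_1(\mathcal V)=(2i-r)h\ne0$, contrary to (M3). Hence $\rho\ge f+g\ge\ell-1$. $\square$

## 4. Application to T-palindromic polynomials

We now show that a tame transform produces a tangent model. The symmetry $\lambda\leftrightarrow1/\lambda$ is what gives (M3).

### 4.1. The variety of eigentriples

For $\lambda\in\Omega$, the evaluation $P\mapsto P(\lambda)$ maps $\mathcal P$ onto $\mathbb C^{n\times n}$. A right inverse is

$$\Phi_\lambda(Z)(\mu)=\frac{Z+Z^T}2+\frac{\mu-\mu^{-1}}{\lambda-\lambda^{-1}}\cdot\frac{Z-Z^T}2.$$

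Consider

$$\mathcal X=\{(P,\lambda,[x],[\xi]):\ \lambda\in\Omega,\ P(\lambda)x=0,\ \xi P(\lambda)=0,\ \xi P'(\lambda)x\ne0\}.$$

For fixed $(\lambda,[x],[\xi])$, the equations impose exactly $2n-1$ independent linear conditions on $P$. So $\mathcal X$ is a nonempty Zariski open subset of a vector bundle over $\Omega\times\mathbb{CP}^{n-1}\times\mathbb{CP}^{n-1}$. It is smooth and irreducible, and $\dim\mathcal X=\dim\mathcal P$.

The points over $\mathcal G$ form a dense open subset $\mathcal X_{\mathcal G}$, and they correspond bijectively to the generic pairs. Formula (3) extends $\kappa(P,\lambda)$ to a continuous positive function $\kappa$ on $\mathcal X$. The identities $P(1/\lambda)=P(\lambda)^T$ and $P'(1/\lambda)=-\lambda^2P'(\lambda)^T$ show that

$$\tau(P,\lambda,[x],[\xi])=(P,1/\lambda,[\xi^T],[x^T])$$

is an involution of $\mathcal X$.

Let $\mathcal T_1$ and $\mathcal T_2$ be the line bundles on $\mathcal X$ with fibres $\mathbb Cx$ and $\mathbb C\xi$. The pairing $\xi P'(\lambda)x$ trivializes $\mathcal T_1\otimes\mathcal T_2$. Therefore

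$$\tau^*\mathcal T_1\cong\mathcal T_2\cong\mathcal T_1^{-1}.\tag{9}$$

We need two standard facts about a smooth irreducible variety [7, Propositions 1.8 and 1.9]. Every algebraic line bundle on a Zariski open subset extends to the variety. Every algebraic line bundle on the total space of a vector bundle over it is a pullback from the base.

Line bundles on $\mathbb{CP}^{n-1}\times\mathbb{CP}^{n-1}$ are generated by the two tautological bundles, and $\Omega$ is Zariski open in $\mathbb C$. Together with (9), this shows that *every algebraic line bundle on a nonempty Zariski open subset of $\mathcal X$ is isomorphic to a power of $\mathcal T_1$.*

**Remark 2.** A proper closed subvariety of $\mathcal X$ has dimension less than $\dim\mathcal P$, so it has no point over a generic $P$. For example, take any generically regular rational pencil whose spectrum generically contains the roots of $p_P$. The algebraic multiplicity of $y(\lambda)$ is constant on a dense Zariski open subset of $\mathcal X$. It is therefore the same for all $nk$ roots when $P$ is generic. If the order is less than $2nk$, such a pencil is automatically a transform of multiplicity one.

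### 4.2. The lower bounds

Fix a transform $L$ of multiplicity $r$. On $\mathcal X_{\mathcal G}$, the residue of $L_P^{-1}$ at $y(\lambda)$ is

$$R=r\,\frac{\partial_y^{\,r-1}\operatorname{adj}L_P}{\partial_y^{\,r}\det L_P}\bigg|_{y=y(\lambda)}.$$

Thus $R$ is a rational matrix function on $\mathcal X$. It depends only on $P$ and $y(\lambda)$, so $R\circ\tau=R$.

Let $\mathcal X^\circ$ be the set of points at which $L$ is defined and $R$ is a regular function. This set is Zariski open and invariant under $\tau$. The identities (2), with $F=L_P$ and $\mu=y(\lambda)$, hold on $\mathcal X^\circ$ by continuity. They show that $RL_P'(y(\lambda))$ is a projector of trace $r$ with the same image as $R$. Hence the spaces $\operatorname{im}R$ form an algebraic vector bundle $\widehat{\mathcal V}$ of rank $r$ on $\mathcal X^\circ$, and $\tau^*\widehat{\mathcal V}=\widehat{\mathcal V}$.

Now let $P_0$ be regular, with a semisimple eigenvalue $\lambda_0\in\Omega$ of multiplicity $\ell\ge2$. Put $y_0=y(\lambda_0)$ and $D=P_0'(\lambda_0)$. Choose bases $X,\Xi$ of the null spaces of $P_0(\lambda_0)$ with $\Xi DX=I_\ell$. There is a morphism $\mathcal E_\ell\to\mathcal X$ given by

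$$E=ab\ \longmapsto\ \zeta_E=(P_0,\lambda_0,[Xa],[b\Xi]),\qquad\text{and}\qquad\kappa(\zeta_E)=\|XE\Xi\|.\tag{10}$$

**Lemma 3.** *Suppose that $L$ is tame at $(P_0,\lambda_0)$, and put $L_0=L_{P_0}(y_0)$. Then every $\zeta_E$ belongs to $\mathcal X^\circ$. Moreover, there is a tangent model of order $\ell$ and rank $r$ with*

$$W=\ker L_0,\qquad W'=\operatorname{coker}L_0,\qquad S(E)=R(\zeta_E)/y'(\lambda_0).$$

*Proof.* Along any sequence in $\mathcal X_{\mathcal G}$ tending to $\zeta_E$, the continuous function $\kappa$ is bounded. By tameness, so is $\|R\|$. Hence $R$ is bounded on $\mathcal X_{\mathcal G}$ near $\zeta_E$.

Write an entry of $R$ as a quotient of coprime elements of the local ring at $\zeta_E$, which is factorial. If the denominator vanished at $\zeta_E$, it would have zeros arbitrarily close to $\zeta_E$ at which the numerator does not vanish. This would contradict boundedness. Thus $\zeta_E\in\mathcal X^\circ$. By (2), $S(E)$ induces a map $W'\to W$ of rank $r$.

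To prove (M3), write $\det\widehat{\mathcal V}\cong\mathcal T_1^{\,d}$ on $\mathcal X^\circ$. Invariance under $\tau$ and (9) give $\mathcal T_1^{\,d}\cong\mathcal T_1^{-d}$. The map (10) pulls $\mathcal T_1$ back to $\mathcal T$, so $2dh=0$ on $\mathbb{CP}^{\ell-1}$. Since $\ell\ge2$, we conclude that $d=0$. This gives (M3).

It remains to construct $\Lambda$. For $Y\in\mathbb C^{\ell\times\ell}$ put $Z_Y=DXY\Xi D$. Let $\widehat\Lambda(Y)$ be the derivative of $P\mapsto L_P(y_0)$ at $P_0$ in the direction $\Phi_{\lambda_0}(Z_Y)$. Let $\Lambda(Y):W\to W'$ be the map that it induces. Both are linear in $Y$.

Suppose that $E=ab$ and $YE=EY=\theta E$ for a scalar $\theta$. For small $t$, define

$$\lambda_t=\lambda_0+\theta t,\qquad P_t=P_0+\Phi_{\lambda_t}\big(P_0(\lambda_0)-P_0(\lambda_t)+t\theta D-tZ_Y\big).$$

Then $P_t(\lambda_t)=P_0(\lambda_0)+t(\theta D-Z_Y)$. Because $\Xi DX=I$, this matrix annihilates $Xa$ on the right and $b\Xi$ on the left. So $(P_t,\lambda_t,[Xa],[b\Xi])$ is a curve in $\mathcal X^\circ$ through $\zeta_E$. Let $R_t$ be the value of $R$ along it.

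We have $P_t=P_0-t\Phi_{\lambda_0}(Z_Y)+O(t^2)$. With $H=y'(\lambda_0)L'_{P_0}(y_0)$, it follows that

$$L_t:=L_{P_t}(y(\lambda_t))=L_0+t\big(\theta H-\widehat\Lambda(Y)\big)+O(t^2).$$

Reduce the identity $L_tR_t=0$ modulo $\operatorname{im}L_0$, and restrict the identity $R_tL_t=0$ to $\ker L_0$. Dividing by $t$ and letting $t\to0$ gives

$$(\theta H-\Lambda(Y))S(E)=0,\qquad S(E)(\theta H-\Lambda(Y))=0,$$

where $H$ now denotes the induced map $W\to W'$. The case $\theta=0$ is (M1). The case $Y=E$, $\theta=1$ gives $S(E)\Lambda(E)S(E)=S(E)HS(E)$, which equals $S(E)$ by (2). This is (M2). $\square$

We can now state the main result.

**Proposition 1.** *Let $L$ be a transform of odd multiplicity $r$. Suppose that it is defined at a regular polynomial $P_0\in\mathcal P$ having a semisimple eigenvalue $\lambda_0\in\Omega$ of multiplicity $\ell\ge2$.*

*(a) There are $c>0$ and generic pairs $(P_j,\lambda_j)\to(P_0,\lambda_0)$ such that*

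$$\kappa(L_{P_j},y(\lambda_j))\to\infty\qquad\text{and}\qquad\kappa(L_{P_j},y(\lambda_j))\ge c\,\kappa(P_j,\lambda_j)^2.$$

*In particular, no estimate $\kappa(L_P,y(\lambda))\le C\kappa(P,\lambda)^q$ with $0\le q<2$ holds near $(P_0,\lambda_0)$.*

*(b) If $L$ is tame at $(P_0,\lambda_0)$, then*

$$\dim\ker L_{P_0}(y(\lambda_0))\ge\frac{\ell(\ell-1)}2+2r.$$

*Proof.* Part (b) follows from Lemmas 2 and 3.

For (a), suppose first that $L$ is not tame at $(P_0,\lambda_0)$. Then there is a sequence along which the condition number for $P$ is bounded and that for $L_P$ tends to infinity. This suffices.

Suppose that $L$ is tame, and restrict the model of Lemma 3 to order two. The entries of $R(\zeta_E)$ are regular functions on the affine quadric (4), so they are represented by polynomials in $t$. If all of them had representatives of degree at most one, then $S$ would extend linearly to $\mathbb C^{2\times2}$, because $\operatorname{tr}E=1$. So would $\Pi$, contrary to Lemma 1. Hence some entry has a representative $\psi$ of minimal degree $d\ge2$.

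The leading form $\psi_d$ is not divisible by $t\cdot t$. Otherwise, subtracting $(t\cdot t-1)\psi_d/(t\cdot t)$ from $\psi$ would lower the degree. As $t\cdot t$ is irreducible, there is a vector $\nu$ with $\nu\cdot\nu=0$ and $\psi_d(\nu)\ne0$. The plane orthogonal to $\nu$ is not totally isotropic, so it contains a vector $t_0$ with $t_0\cdot t_0=1$.

The points $t_0+j\nu$, $j=1,2,\dots$, lie on the quadric. By (10), the corresponding idempotents $E_j$ satisfy, for large $j$,

$$\|R(\zeta_{E_j})\|\ge c'j^2,\qquad\kappa(\zeta_{E_j})\le c''j,$$

with positive constants $c',c''$. Both functions are continuous on $\mathcal X^\circ$, and $\mathcal X_{\mathcal G}$ is dense there. Choosing a point of $\mathcal X_{\mathcal G}$ sufficiently close to each $\zeta_{E_j}$ gives the required generic pairs. $\square$

**Remark 3.** Part (b) places no restriction on the degree of $L_P$ in $y$, or on the degrees of its coefficients as functions of $P$. For $\ell=n$ it requires matrices of size at least $n(n-1)/2+2$, whereas $M(y)$ has size $2n$.

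## 5. Transforms that attain the bounds

We first recall the construction of [8]. With $w=\lambda-\lambda^{-1}$, write $P(\lambda)=B(y)+wC(y)$. Here $B$ is symmetric of degree at most $k$, and $C$ is skew-symmetric of degree at most $k-1$. Put

$$M_P(y)=\begin{pmatrix}B(y)&(y^2-4)C(y)\\C(y)&B(y)\end{pmatrix},\qquad\Theta=\begin{pmatrix}wI&-wI\\I&I\end{pmatrix}.$$

For $\lambda\in\Omega$ we have $M_P(y(\lambda))=\Theta\,(P(\lambda)\oplus P(\lambda)^T)\,\Theta^{-1}$. Thus $M$ is a transform of multiplicity two. Taking residues at a generic pair gives

$$\kappa(M_P,y(\lambda))\le\gamma(\lambda)\,\kappa(P,\lambda),\qquad\gamma(\lambda)=|1-\lambda^{-2}|\max(|w|,|w|^{-1}).\tag{11}$$

Let $\wedge^2Z$ denote the second compound of $Z$, that is, the matrix of its $2\times2$ minors. It satisfies $\wedge^2(Z_1Z_2)=(\wedge^2Z_1)(\wedge^2Z_2)$ and $\|\wedge^2Z\|\le\|Z\|^2$. Define

$$K_P(y)=\frac{d}{dy}\,\wedge^2M_P(y).$$

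For a monic pencil this operation gives the classical bialternate product with the identity [6], whose eigenvalues are the averages of pairs of eigenvalues. The two copies of a double eigenvalue form just one pair, which suggests the next result.

**Proposition 2.** *The polynomial $K_P$ is a transform of multiplicity one, of size $n(2n-1)$ and degree at most $2k+1$. Its coefficients are quadratic forms in $P$, and it is regular at every test polynomial. At generic pairs,*

$$\kappa(K_P,y(\lambda))\le\tfrac12\,\gamma(\lambda)^2\,\kappa(P,\lambda)^2.$$

*Proof.* The size, the degree and the dependence on $P$ follow from the definition. For a test polynomial $f(y)A$ we obtain $K_P=2ff'\,\wedge^2(A\oplus A)$, which is regular.

Let $\lambda\in\Omega$ be a simple eigenvalue of $P$, and put $\mu=y(\lambda)$. Choose bases $X_M,\Xi_M$ of the null spaces of $M_P(\mu)$ with $\Xi_MM_P'(\mu)X_M=I_2$. Put $v=\wedge^2X_M$, a nonzero column, and $u=\wedge^2\Xi_M$, a nonzero row. Then

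$$(\wedge^2M_P(y))\,v=\wedge^2(M_P(y)X_M)=O((y-\mu)^2),$$

and similarly on the left. Moreover,

$$u\,(\wedge^2M_P(y))\,v=\det(\Xi_MM_P(y)X_M)=(y-\mu)^2+O((y-\mu)^3).$$

Differentiating, we get $K_P(\mu)v=0$, $uK_P(\mu)=0$ and $uK_P'(\mu)v=2$.

If $K_P(\mu)$ has nullity one, it follows that $K_P$ is regular and that $\mu$ is a simple eigenvalue. The residue of $K_P^{-1}$ is then $\frac12vu=\frac12\wedge^2(X_M\Xi_M)$, and (11) gives the stated estimate.

It remains to show that the nullity is one at all roots of $p_P$ for generic $P$. The points of $\mathcal X$ where it is at least two form a closed subvariety. By Remark 2, it suffices to find one point outside it. Take $P=\operatorname{diag}(y,y-1,\dots,y-1)$ and $\lambda=\mathrm i$, so that $\mu=0$. The matrix $\wedge^2M_P$ is diagonal. One diagonal entry is $y^2$, and the others are $y(y-1)$ or $(y-1)^2$. Their derivatives at zero are $0$, $-1$ and $-2$, so the nullity is one. $\square$

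The exponent two in Proposition 1(a) is therefore optimal. We finally turn to the order of pencils.

**Proposition 3.** *(a) For $n\ge2$, every admissible pencil of odd multiplicity has order at least*

$$k\left(\frac{n(n-1)}2+2\right).$$

*There is an admissible pencil of multiplicity one and order $(2k+1)n(2n-1)$.*

*(b) For $n\ge4$, the least order of an admissible pencil of any multiplicity is exactly $2nk$.*

*Proof.* (a) Let $P_0=f(y)A$ be a test polynomial at which the pencil is regular and tame. By Proposition 1(b), each of the $k$ roots of $f$ has geometric multiplicity at least $n(n-1)/2+2$ for $L_{P_0}$. For a regular pencil, the sum of the geometric multiplicities is at most the order. This proves the lower bound. For the upper bound, take the companion pencil of $K_P$, which is admissible by Proposition 2.

(b) A pencil of multiplicity $r$ has order at least $rnk$. An admissible pencil of order less than $2nk$ would therefore have $r=1$. This contradicts (a), because $n(n-1)/2+2\ge2n$ for $n\ge4$.

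To attain $2nk$, we use the $S+S^{-1}$ idea of [13]. Let $\Gamma$ be the companion matrix of the monic polynomial $A_k^{-1}\lambda^kP(\lambda)$, and put

$$L_P(y)=yI-\Gamma-\Gamma^{-1}.$$

This pencil has order $2nk$. It is defined and regular whenever $A_k$ is nonsingular, and in particular at every test polynomial.

At a generic pair, $y(\lambda)$ is a semisimple double eigenvalue of $L_P$. The residue is the sum of the spectral projectors of $\Gamma$ at $\lambda$ and $1/\lambda$. Up to locally bounded factors, their norms are at most $\kappa(P,\lambda)$ and $\kappa(P,1/\lambda)=|\lambda|^{-2}\kappa(P,\lambda)$. The pencil is therefore admissible. $\square$

## 6. Conclusions and future work

Among admissible pencils, doubling gives order $2nk$ and increases condition numbers by at most a locally bounded factor. Simple eigenvalues require order $\Theta(n^2k)$ and, in the worst case, a squared condition number. The obstruction arises at semisimple eigenvalues away from $\pm1$. It is thus independent of the loss of accuracy near $\pm1$ discussed in [8].

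Three questions remain open.

1. The bounds in Proposition 3(a) differ by a bounded factor, which tends to $8$ as $n$ and $k$ grow. We have not determined the exact least order.
2. For $n=2,3$, every pencil transform of order less than $2nk$ that is defined at a test polynomial at least squares the condition number, in the sense of Proposition 1(a). We have not decided whether such a pencil can be admissible.
3. Our bounds concern a single rational formula on complex data. They do not cover algorithms that use conjugation, square roots or pivoting, such as those in [11, 12, 16], nor conditioning requirements imposed only on real data. It would be interesting to know which of these extra operations are needed for a stable reduction to order $nk$.
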